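# Uniformly Accurate False Alarm Approximations for the S³T Statistic in Spatio-Temporal Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

The S³T statistic of Chen, Kim and Xie scans $N$ observations of dimension $p$ for the onset of a spatially and temporally correlated signal. Its significance level has been approximated heuristically, with an additive error $o(1)$. We prove a corrected formula whose *relative* error tends to zero as the threshold grows. The convergence is uniform over all $N$, all $p$, and all spatial covariance matrices of the noise and the signal. The formula contains a new term, contributed by the window that holds a single observation, and for the VAR(1) model we locate the dimension below which this term dominates. We also obtain a Gumbel limit valid in every dimension and, in a moderate deviation range, the exact asymptotics of the online average run length.

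## 1 Introduction

A sensor network that watches a river or the surface of the sun must decide whether a faint signal has appeared in its noise. Such a signal is usually correlated across sensors and over time. Chen, Kim and Xie (2017), hereafter CKX, proposed the S³T statistic for this problem, extending the scalar detector of Xie and Siegmund (2012). It is a standardized score $W(\tau,\theta)$, maximized over the number $\tau$ of post-change samples and a temporal parameter $\theta$. To use it, one needs the null probability that the maximum exceeds a threshold $b$.

Theorem 1 of CKX gives a formula for this probability with an additive remainder $o(1)$. For a fixed sample size both the formula and the probability tend to zero, so the statement does not compare their sizes. The derivation also treats $W$, a field of quadratic forms, as Gaussian.

Rigorous results on related problems each concern a particular regime. Chan and Lai (2006) treat asymptotically Gaussian fields. Nardi, Siegmund and Yakir (2008) treat smooth fields of linear statistics of $n$ observations when $b=o(n^{1/4})$. Chan and Lai (2003) treat scans of a fixed Markov random walk, while Hashorva, Korshunov and Piterbarg (2015) and Liu and Ji (2017) fix the number of Gaussian components. Wu (2026) allows high dimension for quadratic moving sums, with an additive error. To our knowledge, no earlier result gives the relative error for S³T, whose scan contains both nearly Gaussian and strongly non-Gaussian windows.

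We show that a corrected version of the CKX formula has vanishing relative error, with no condition linking $b$, $N$, $p$ and the spatial covariances. The proof rests on a dichotomy. Either all windows with $\tau\ge2$ are asymptotically Gaussian after exponential tilting, or the window $\tau=1$ outweighs all windows of length up to $e^{2b^2}$. Longer windows are always asymptotically Gaussian. That very short windows can dominate a standardized scan was found for i.i.d. sums by Kabluchko and Wang (2014). Our tools are the change of measure (Siegmund, 1985), with the threshold as tilting parameter as in Nardi et al. (2008), and the double sum method (Pickands, 1969; Piterbarg, 1996).

Section 2 describes the model. Section 3 gives the offline result and Section 4 the online result. Section 5 treats the two time series models of CKX, and Section 6 concludes. The main proofs are in the appendices.

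## 2 Problem Formulation

Under the null hypothesis, $y_1,\dots,y_N$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. Under the alternative, the last $\tau$ observations also contain a signal with covariance proportional to $R_\tau(\theta)\otimes\Lambda$. Here $\Lambda\ne0$ is positive semidefinite, and $[R_\tau(\theta)]_{ij}=r_{i-j}(\theta)$ for an autocorrelation sequence $r(\theta)$ with $r_0=1$. The symbols $\mathbb P$ and $\mathbb E$ refer to the null hypothesis.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and put
$$K=\frac{\Sigma^{-1/2}\Lambda\Sigma^{-1/2}}{\|\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\|},\qquad \kappa=\|K\|_{\rm op},\qquad U_\tau(\theta)=\frac{R_\tau(\theta)}{\|R_\tau(\theta)\|}.$$
If $z$ stacks the last $\tau$ of the vectors $\Sigma^{-1/2}y_i$, the S³T statistic is
$$W(\tau,\theta)=\frac{z^\top(U_\tau(\theta)\otimes K)z-\operatorname{tr}(U_\tau(\theta)\otimes K)}{\sqrt2}.$$
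The variable $W(1)=W(1,\theta)$ does not depend on $\theta$.

A *parameter set* of dimension $d\ge1$ is a compact box in $\mathbb R^d$ with nonempty interior. A parameter set of dimension $0$ is a finite set. In that case integrals are sums, determinants equal $1$, and conditions on derivatives are void. We fix a temporal model with a parameter set $\Theta$ of dimension $d$, and assume the following.

1. **(A1)** The map $\theta\mapsto r(\theta)$ is continuously differentiable into $\ell^1(\mathbb Z)$.
2. **(A2)** For some $\tau_0\ge2$, the map $\theta\mapsto R_{\tau_0}(\theta)$ is one-to-one and has rank $d$ everywhere.
3. **(A3)** For $2\le\tau<\tau_0$, the set $\{R_\tau(\theta):\theta\in\Theta\}$ has a one-to-one $C^1$ parametrization of full rank by a parameter set $\Theta_\tau$ of dimension $d_\tau\le d$.

For $\tau<\tau_0$ we use the parametrization in (A3). For $\tau\ge\tau_0$ we put $\Theta_\tau=\Theta$ and $d_\tau=d$. Any finite grid of distinct summable autocorrelation sequences satisfies these assumptions. Section 5 checks them for VAR(1) and VARMA(1,1).

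## 3 S³T Statistic for Offline Detection

### 3.1 Approximation of the significance level

The significance level of the offline test is
$$\alpha_N(b)=\mathbb P\Big(\max_{1\le\tau\le N,\ \theta\in\Theta}W(\tau,\theta)\ge b\Big).$$
Let $\psi$ be the cumulant generating function of $W(\tau,\theta)$, and let $\xi_0=\xi_0(\tau,\theta)$ solve $\psi'(\xi_0)=b$. With $\Phi$ the standard normal distribution function, define
$$g(\tau,\theta)=\frac{e^{\psi(\xi_0)-\xi_0b}}{\sqrt{2\pi\psi''(\xi_0)}},\qquad H(\tau,\theta)=\big[\langle\partial_iU_\tau(\theta),\partial_jU_\tau(\theta)\rangle\big]_{i,j\le d_\tau},$$
$$h_\tau(b)=\frac1{(2\pi)^{d_\tau/2}}\int_{\Theta_\tau}\frac{(b\xi_0)^{d_\tau/2}}{\xi_0}\,g(\tau,\theta)\,|H(\tau,\theta)|^{1/2}\,d\theta,$$
$$a(x)=\exp\Big(-2\sum_{k\ge1}k^{-1}\Phi(-x\sqrt k/2)\Big).$$
Thus $a(x)=x^2\nu(x)/2$, where $\nu$ is the overshoot function of Siegmund (1985), which satisfies $\nu(0+)=1$. The function $a$ is positive and continuous, with $a(\infty)=1$. Hence $a(x)\le C\min(1,x^2)$, and $a(x')/a(x)\to1$ whenever $x'/x\to1$. Finally, set
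$$\lambda_N(b)=\mathbb P(W(1)\ge b)+\sum_{\tau=2}^Na(b/\sqrt\tau)\,h_\tau(b).\tag{1}$$
The first term, $\lambda_1(b)$, is the tail of a single weighted chi-square variable.

**Theorem 1 (Uniform approximation for the significance level).** *Under (A1)–(A3),*
$$\lim_{b\to\infty}\ \sup_{N,\,p,\,\Sigma,\,\Lambda}\ \left|\frac{\alpha_N(b)}{1-e^{-\lambda_N(b)}}-1\right|=0.$$

The proof is in Appendix B. The form of the sum in (1) is due to CKX. The approximation differs from the one in their arXiv version in four ways.

- For $d\ge1$, their formula gives no weight to $\tau=1$, because $H(1,\theta)=0$. The same happens to $\tau=2$ for VARMA(1,1).
- Their tilted variance equals $\psi''(\xi_0)/2$, which multiplies $g$ by $\sqrt2$.
- They use a closed-form approximation to $\nu$, evaluated at $b\sqrt{\mu/\tau}$, where $\mu=\tau(\|R_{\tau+1}\|^2/\|R_\tau\|^2-1)\ge1$. We use $\nu$ itself and do not need $\mu$.
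- Passing to $1-e^{-\lambda_N}$ covers samples so long that false alarms are not rare.

### 3.2 Consequences for calibration

As $\tau\to\infty$, $H(\tau,\theta)$ converges to a matrix $H_\infty(\theta)$ (Lemma 5). Put
$$V=\int_\Theta|H_\infty(\theta)|^{1/2}d\theta,\qquad \beta(b)=\frac{V\,b^{d+1}e^{-b^2/2}}{2(2\pi)^{(d+1)/2}}.$$

**Corollary 2.** *(i) If $b\ge1$ solves $1-e^{-\lambda_N(b)}=\alpha$, then $\alpha_N(b)/\alpha\to1$ as $\alpha\to0$, uniformly in $N,p,\Sigma,\Lambda$.*

*(ii) For fixed $\Sigma$ and $\Lambda$, we have $\lambda_N(b)\sim\lambda_1(b)+\beta(b)\log N$ as $b\to\infty$, uniformly in $N$.*

*(iii) Let $N\to\infty$ and $x=\log\log N$, and let $p,\Sigma,\Lambda$ depend on $N$ arbitrarily. For every real $y$,*
$$\mathbb P\Big(\sqrt{2x}\,\max_{\tau\le N,\theta}W(\tau,\theta)<2x+\frac{d+1}2\log\frac x\pi+\log\frac V2+y\Big)\to e^{-e^{-y}}.$$

*Proof.* Lemma 6(i) gives $\lambda_N\ge cb^{-2}e^{-b^2/2}$. So $\alpha\to0$ forces $b\to\infty$, which proves (i).

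By (B.3), the terms of (1) with $\tau>e^{b^2}$ sum to $(1+o(1))\beta\log N+O(b^2\beta)$. In (ii), Step 2 of Appendix B shows that the other terms sum to $(1+o(1))\lambda_1$, and Lemma 6 gives $b^2\beta=o(\lambda_1)$. In (iii), the other terms sum to $o(1)$ by Step 1, and $\beta(b)\log N\to e^{-y}$ at the stated threshold. ∎

When $\Theta$ is a single point, (iii) has the normalization of Darling and Erdős (1956).

## 4 S³T for Online Change-Point Detection

Let $W_t(\omega,\theta)$ be the statistic computed from the $\omega$ observations ending at time $t$. The online procedure of CKX stops at
$$\mathcal T=\inf\{t\ge\omega:\max_\theta W_t(\omega,\theta)\ge b\}.$$
This procedure uses one window length, so the dichotomy is unavailable and we impose a growth condition.

**Theorem 3 (Approximation of the average run length).** *Assume (A1)–(A3). Let $\omega\ge\tau_0$, $p$, $\Sigma$ and $\Lambda$ depend on $b$, and put $\rho=\max_\theta\|U_\omega(\theta)\|_{\rm op}$. Suppose that, as $b\to\infty$,*
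$$\limsup\sqrt2\,b\kappa\rho<1,\qquad b^2\rho\operatorname{tr}K^3\to0.\tag{2}$$
*Let $\lambda_*=a(b\sqrt{2/\omega})\,h_\omega(b)$. Then $\lambda_*\mathcal T$ converges in law to a standard exponential variable, and $\lambda_*\mathbb E\mathcal T\to1$.*

*Proof.* Split the times $t\ge\omega$ into blocks of $n=\lfloor b\rfloor\omega$ points. Let $E_j$ be the event of an exceedance in block $j$. Let $E_j'\subset E_j$ be the event of an exceedance after the first $\omega$ points of that block. The $E_j'$ are independent.

Lemma 7 gives $\mathbb P(E_j)\sim\mathbb P(E_j')\sim n\lambda_*$, and Lemma 6(i) gives $n\lambda_*\le Cb^{d+3}e^{-b/3}\to0$. Hence
$$\mathbb P(\mathcal T\ge\omega+kn)=(1-\mathbb P(E_1'))^k+o(kn\lambda_*),$$
which tends to $e^{-x}$ when $kn\lambda_*\to x$. For large $b$ the left side is at most $(1-n\lambda_*/2)^k$ for every $k$, so $\lambda_*\mathcal T$ is uniformly integrable. ∎

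Since $\rho\le C\omega^{-1/2}$, condition (2) holds for every $K$ if $b^4=o(\omega)$. For $\Lambda=\Sigma$ it holds if $b^4=o(p\omega)$.

The argument of $a$ contains $2/\omega$ because both ends of a sliding window move, whereas Theorem 2 of CKX has $\mu/\omega$. Together with the variance factor, this makes their run length under (2) asymptotically $\sqrt2$ times the true one when $b^2/\omega\to0$, and $1/\sqrt2$ times the true one when $b^2/\omega\to\infty$.

## 5 Examples

### 5.1 VAR(1) and the critical dimension

Let $r_k(\theta)=\theta^{|k|}$, with $\Theta$ a nondegenerate compact interval in $(-1,1)$. The assumptions hold with $\tau_0=2$. Let $\mathcal A_N(b)$ be the approximation in Theorem 1 of CKX. For fixed $N$, both versions of $x^2\nu(x)/2$ tend to $1$, so $\mathcal A_N\sim\sqrt2(\lambda_N-\lambda_1)$.

**Proposition 4.** *Let $\Lambda=\Sigma$, and fix $N\ge2$ and $\delta\in(0,1)$. Put*
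$$m_3=\max_{2\le\tau\le N,\ \theta}\operatorname{tr}U_\tau(\theta)^3<1,\qquad p_*=\frac{2(1-m_3)^2}9\,\frac{b^6}{\log^2b}.$$
*Let $b\to\infty$. If $p\le(1-\delta)p_*$, then $\alpha_N\sim\lambda_1$ and $\mathcal A_N/\alpha_N\to0$. If $p\ge(1+\delta)p_*$, then $\lambda_1=o(\alpha_N)$ and $\mathcal A_N/\alpha_N\to\sqrt2$.*

*Proof.* Here $\operatorname{tr}K^3=p^{-1/2}$. If $p<b^5$, Step 2 of Appendix B gives $\lambda_N\sim\lambda_1$.

Otherwise put $u=\sqrt2b^3/(3\sqrt p)$. Since $b=o(p^{1/4})$, Cramér's theorem for $\chi^2_p$ (Feller, 1971, XVI.7) gives $\lambda_1\sim e^{u-b^2/2}/(b\sqrt{2\pi})$. In the series (A.1) for $\Psi(bU_\tau)$, the terms with $k\ge4$ sum to $O(b^4/p)=o(1)$. By Lemma 8(a),
$$\frac{\lambda_N-\lambda_1}{\lambda_1}\sim\frac b{\sqrt{2\pi}}\sum_{\tau=2}^N\int_\Theta H(\tau,\theta)^{1/2}e^{-u(1-\operatorname{tr}U_\tau(\theta)^3)}d\theta.$$
Now $u(1-m_3)=(p_*/p)^{1/2}\log b$. The ratio therefore tends to $0$ in the first case. In the second it tends to $\infty$, as one sees by integrating over a small fixed neighborhood of a maximizer. Theorem 1 completes the proof. ∎

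CKX simulate $\theta$ up to $0.9$ and $3.5\le b\le6.5$. There $m_3>0.995$ and $p_*<1$, which is consistent with the missing term going unnoticed in their table.

### 5.2 VARMA(1,1)

Here $\theta=(\phi,\eta)$ and
$$r_1=\frac{(\phi-\eta)(1-\phi\eta)}{1+\eta^2-2\phi\eta},\qquad r_k=\phi^{k-1}r_1\quad(k\ge1).$$
Let $\Theta$ be a box inside $\{|\phi|<1,\ |\eta|<1,\ \phi\ne\eta\}$. Then (A1) holds, $\phi=r_2/r_1$, and
$$\frac{\partial r_1}{\partial\eta}=-\frac{(1-\phi^2)(1-\eta^2)}{(1+\eta^2-2\phi\eta)^2}<0.$$
So (A2) holds with $\tau_0=3$. In (A3), $\Theta_2$ is the interval of values of $r_1$.

## 6 Conclusions

Formula (1) calibrates the offline S³T test with vanishing relative error in every sample size and dimension. The result is asymptotic, and we prove no rate. The speed of convergence may depend on the temporal model and may be slow when correlations are close to one. As in the scan of CKX, the noise is Gaussian and $\Lambda$ is not searched over. The online problem outside condition (2) is not settled here.

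## References

Chan, H. P. and Lai, T. L. (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. *Ann. Appl. Probab.* 13, 395–429.

Chan, H. P. and Lai, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.* 34, 80–121.

Chen, J., Kim, S.-H. and Xie, Y. (2017). S³T: An efficient score statistic for spatio-temporal surveillance. arXiv:1706.05331.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hashorva, E., Korshunov, D. and Piterbarg, V. I. (2015). Asymptotic expansion of Gaussian chaos via probabilistic approach. *Extremes* 18, 315–347.

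Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* 124, 2824–2867.

Liu, P. and Ji, L. (2017). Extremes of locally stationary chi-square processes with trend. *Stochastic Process. Appl.* 127, 497–525.

Nardi, Y., Siegmund, D. O. and Yakir, B. (2008). The distribution of maxima of approximately Gaussian random fields. *Ann. Statist.* 36, 1375–1403.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145, 51–73.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. Amer. Math. Soc.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

Xie, Y. and Siegmund, D. (2012). Spectrum opportunity detection with weak and correlated signals. *Proc. Asilomar Conf. Signals, Systems and Computers*.

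## Appendix A: Calculations for Quadratic Forms

Let $z=(z_1,z_2,\dots)$ be the whitened observations, numbered backwards from the last one in the offline problem. Matrices are padded with zeros as needed. For symmetric matrices put
$$Q(B)=(z^\top Bz-\operatorname{tr}B)/\sqrt2,\qquad X(M)=Q(M\otimes K).$$
Then $X$ is linear and $\operatorname{Cov}(X(M),X(M'))=\langle M,M'\rangle$.

**Change of measure.** If $\sqrt2\kappa\|M\|_{\rm op}<1$, diagonalization gives
$$\Psi(M):=\log\mathbb Ee^{X(M)}=\tfrac12\|M\|^2+\Delta(M),\qquad \Delta(M)=\sum_{k\ge3}\frac{2^{k/2}}{2k}\operatorname{tr}K^k\operatorname{tr}M^k.\tag{A.1}$$
Under $d\mathbb P_M=e^{X(M)-\Psi(M)}d\mathbb P$, the vector $z$ is centered Gaussian with covariance $\Gamma=(I-\sqrt2M\otimes K)^{-1}$. The field $X(\cdot)$ then has mean $\nabla\Psi(M)$ and covariance $\nabla^2\Psi(M)$. After centering, it has the law that $Q(\Gamma^{1/2}(\,\cdot\otimes K)\Gamma^{1/2})$ has under $\mathbb P$.

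The Hessian of $\operatorname{tr}M^k$ has norm at most $k(k-1)\|M\|_{\rm op}^{k-2}$, and $\operatorname{tr}K^k\le\kappa^{k-3}\operatorname{tr}K^3$. So, if $\sqrt2\kappa\|M\|_{\rm op}\le q<1$, the $j$th derivative of $\Delta$ satisfies, as a $j$-linear form,
$$\|\nabla^j\Delta(M)\|\le C_q\operatorname{tr}K^3\,\|M\|_{\rm op}\|M\|^{2-j},\qquad j=0,1,2.\tag{A.2}$$
Since $\operatorname{tr}K^3\le\kappa$, the Hessian of $\Psi$ is bounded on this set.

**Characteristic functions.** If $B$ has eigenvalues $m_j$, then $|\mathbb Ee^{iQ(B)}|=\prod_j(1+2m_j^2)^{-1/4}$. For $|m_j|\le m$, concavity gives $\log(1+2m_j^2)\ge(m_j^2/m^2)\log(1+2m^2)$. Taking $m=\|B\|/2$ yields
$$|\mathbb Ee^{iQ(B)}|\le(1+\|B\|^2/2)^{-1}\quad\text{if }\|B\|_{\rm op}\le\|B\|/2.\tag{A.3}$$
The cumulant series also shows that
$$\mathbb Ee^{iQ(B)}-e^{-\|B\|^2/2}\to0\quad\text{if }\|B\|=O(1)\text{ and }\|B\|_{\rm op}\to0.\tag{A.4}$$

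**Chaining.** Let $\mathcal M$ be a compact set of matrices of norm at most $r_*$. Suppose that for each $\delta\le1$ it has a $\delta r_*$-net of at most $n\delta^{-d-4}$ points. Then
$$\mathbb P\big(\max_{\mathcal M}|X|\ge xr_*\big)\le Cne^{-cx},\qquad x\ge1.\tag{A.5}$$
To see this, note that (A.1) gives $\mathbb P(|X(M)|\ge u\|M\|)\le Ce^{-u/2}$. Chain from $0$ through the nets with $\delta=2^{-j}$, $j\ge1$. The $j$th link has norm at most $2^{1-j}r_*$, and we allow it an increment $xr_*(3/4)^j/4$. The union bound is $Cn\sum_j2^{j(d+4)}e^{-x(3/2)^j/16}$, which gives (A.5).

## Appendix B: Proof of Theorem 1

We work along an arbitrary sequence $b\to\infty$, with $N$, $K$ and all index sets depending on $b$. A limit proved along every such sequence is uniform, and we may pass to subsequences. Unless stated otherwise, $c$ and $C$ depend only on the temporal model.

The offline and online problems share the following notation.

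- **Offline.** For $t\ge2$, $U(t,\theta)$ is $U_t(\theta)$ placed on the window $[1,t]$, and $s(t)=\log t$.
- **Online.** For $t\ge\omega$, $U(t,\theta)$ is $U_\omega(\theta)$ placed on the window $[t-\omega+1,t]$, and $s(t)=2t/\omega$.

In both cases the statistic is $X(U(t,\theta))$. Let $\tau(t)$ be the window length, and put
$$\sigma_t^2=b^2s'(t),\qquad D(U,U')=b\|U-U'\|,\qquad Y(U)=b(X(U)-b).$$
The *span* of an integer interval $J$ is $s(\max J)-s(\min J)$. Define
$$T(J)=\{U(t,\theta):t\in J,\ \theta\in\Theta_{\tau(t)}\},\qquad \lambda(J)=\sum_{t\in J}a(\sigma_t)h_{\tau(t)}(b).$$

The first lemma describes the geometry of the scan.

**Lemma 5.** *Let $F_n(\theta)=\|R_n(\theta)\|^2$, $U=U(t,\theta)$ and $U'=U(t',\theta')$.*

*(i) There is $\rho_0<1$ such that $\|U_\tau(\theta)\|_{\rm op}\le\min(\rho_0,C\tau^{-1/2})$ for $\tau\ge2$. For $n\le m$, $1-F_n/F_m\le C(m-n)/m$. The functions $H(\tau,\cdot)$, $\tau\ge2$, are equicontinuous, have eigenvalues in $[c,C]$, and converge uniformly as $\tau\to\infty$.*

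*(ii) We have $\|U-U'\|^2\ge c\min(1,|s(t)-s(t')|)$. If $t=t'$, or if both windows have length at least $\tau_0$, then*
$$\|U-U'\|^2\asymp\min(1,|s(t)-s(t')|)+|\theta-\theta'|^2.$$

*(iii) Let $J$ have span at most $2b^2$, and let $\delta\le1\le R$. In the metric $D$, a $\delta$-separated subset of $T(J)$ of diameter at most $R$ has at most $C(R/\delta)^{d+4}$ points.*

*(iv) Suppose that $t,t'$ are within $O(\sigma_{t_0}^{-2})$ of $t_0$ and $\theta,\theta'$ are within $O(1/b)$ of $\theta_0$. With $H_0=H(\tau(t_0),\theta_0)$,*
$$D(U,U')^2=\sigma_{t_0}^2|t-t'|+b^2(\theta-\theta')^\top H_0(\theta-\theta')+o(1).$$

The second lemma supplies the dichotomy. For $U=U_\tau(\theta)$, let $I(U)=\sup_{\xi\ge0}\{\xi b-\Psi(\xi U)\}$, which is attained at $\xi_0$. Write $U_1$, $I_1$ and $\xi_1$ for the case $\tau=1$.

**Lemma 6.** *(i) For $b\ge1$ and every $\tau\ge1$ and $\theta$,*
$$\tfrac13\le\xi_0\le b,\qquad\psi''(\xi_0)\ge1,\qquad b/3-C\le I(U)\le b^2/2.$$
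*Moreover, $\lambda_1(b)\ge cb^{-2}e^{-I_1}$.*

*(ii) Suppose that $b$ is large and*
$$b-\xi_1>\sqrt b\quad\text{or}\quad b^3\operatorname{tr}K^3>\sqrt b.\tag{$*$}$$
*Then $I(U_\tau(\theta))\ge I_1+c\sqrt b$ for all $\tau\ge2$ and all $\theta$.*

Call $J$ *regular* if its span is at most $2b^2$ and (2) holds with $\rho=\max_{U\in T(J)}\|U\|_{\rm op}$.

**Lemma 7.** *Let $J$ be regular. Suppose that its span is at least $1$, or that $\min J=2$ in the offline problem. Then, for any $y=y(b)\to0$,*
$$\mathbb P\big(\max_{T(J)}Y\ge y\big)\sim\lambda(J).$$

These lemmas are proved in Appendices C–E. In Steps 1–3 we assume $\log N\le2b^2$ and show that $\alpha_N\sim\lambda_N\to0$. Chebyshev's inequality gives $\lambda_1\le b^{-2}$, so we may assume $N\ge2$.

**Step 1: Discretization.** Let $T=T([2,N])$. By Lemma 5(iii), $T$ has a net $T'$ of Frobenius mesh $b^{-4}$ with at most $b^C$ points. Applying (A.5) to the increments around each net point gives
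$$\mathbb P\big(\max_TX>\max_{T'}X+1/b\big)\le b^Ce^{-cb^3}=o(\lambda_1),\tag{B.1}$$
where the last step uses Lemma 6(i). That lemma and $a(b/\sqrt\tau)\le Cb^2/\tau$ also give
$$\lambda([2,N])\le Cb^{d+4}\max_{U\in T}e^{-I(U)}.\tag{B.2}$$
In particular, $\lambda_N\to0$.

**Step 2: Condition $(*)$ holds.** Since $\xi_0\le b$, Chernoff's bound gives $\mathbb P(X(U)\ge b-1/b)\le e^{1-I(U)}$. By (B.1), (B.2) and Lemma 6,
$$\mathbb P(\max_TX\ge b)+\lambda([2,N])\le b^Ce^{-I_1-c\sqrt b}+o(\lambda_1)=o(\lambda_1).$$
Thus $\alpha_N\sim\lambda_1\sim\lambda_N$.

**Step 3: Condition $(*)$ fails.** Since $\sqrt2\kappa\xi_1<1$, we have $\sqrt2b\kappa<b/\xi_1\to1$. Also $b^2\operatorname{tr}K^3\le b^{-1/2}$. Because $\rho_0<1$, the interval $[2,N]$ is regular, and Lemma 7 gives $\mathbb P(\max_TX\ge b)\sim\lambda([2,N])$.

It remains to bound the overlap with $\{W(1)\ge b\}$. For $U\in T'$ let $\bar U=(U_1+U)/2$. Since $\langle U_1,U\rangle\le2^{-1/2}$, we have $\|\bar U\|^2<0.86$. Also $\|\bar U\|_{\rm op}\le(1+\rho_0)/2<1$. By (A.2), $\Psi(b\bar U)\le0.43b^2+C\sqrt b$, and so
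$$\mathbb P\big(W(1)\ge b,\ X(U)\ge b-1/b\big)\le\mathbb P\big(X(\bar U)\ge b-1/b\big)\le e^{-0.57b^2+C\sqrt b}.$$
Sum over $T'$ and use (B.1). Since $\lambda_1\ge cb^{-2}e^{-b^2/2}$, the overlap has probability $o(\lambda_1)$. Again $\alpha_N\sim\lambda_N$.

**Step 4: Long samples.** Now let $\log N>2b^2$. Write $\log N=m\ell$ with $m$ an integer and $b^2\le\ell\le2b^2$. For $2\le j\le m$ define the integer intervals
$$J_j=(e^{(j-1)\ell},e^{j\ell}],\qquad J_j'=(e^{(j-1)\ell+b},e^{j\ell}].$$
For $\tau>e^{b^2}$ we have $\|U_\tau\|_{\rm op}\le Ce^{-b^2/2}$. So these intervals are regular for every $K$, and $\Delta(bU_\tau)\to0$. Lemmas 5(i) and 8(a) give
$$a(b/\sqrt\tau)h_\tau(b)\sim\beta(b)/\tau\quad\text{uniformly in }\tau>e^{b^2}.\tag{B.3}$$
Hence $\lambda(J_j')\sim\lambda(J_j)\sim\ell\beta(b)\to0$, uniformly in $j$.

For $U\in T(J_j')$, obtain $\tilde U$ by setting to zero the rows and columns with index at most $e^{(j-1)\ell}$. Lemma 5(i) gives $\|U-\tilde U\|\le Ce^{-b/2}$. The map $U\mapsto U-\tilde U$ is a contraction, so (A.5) applies with $n=e^{O(b)}$. For large $b$,
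$$\mathbb P\Big(\max_{U\in T(J_j')}|X(U)-X(\tilde U)|>b^{-2}\Big)\le\exp(-e^{b/3})=o(\beta(b)).$$
Let $E_j=\{\max_{T(J_j)}X\ge b\}$ and $\tilde E_j=\{\max_{U\in T(J_j')}X(\tilde U)\ge b\}$. Outside the event just bounded,
$$\{\max_{T(J_j')}Y\ge1/b\}\subset E_j\cap\tilde E_j,\qquad E_j\cup\tilde E_j\subset\{\max_{T(J_j)}Y\ge-1/b\}.$$
By Lemma 7, $\mathbb P(\tilde E_j)\sim\lambda(J_j)$ and $\mathbb P(E_j\triangle\tilde E_j)=o(\lambda(J_j))$, uniformly in $j$.

Let $E_1=\tilde E_1$ be the event of an exceedance with $\tau\le e^\ell$, which Steps 1–3 cover. The events $\tilde E_1,\dots,\tilde E_m$ involve disjoint sets of observations. Therefore
$$\alpha_N=1-\prod_{j\le m}\big(1-\mathbb P(\tilde E_j)\big)+o(\lambda_N)=1-e^{-(1+o(1))\lambda_N}+o(\lambda_N).$$
This proves the theorem when $\lambda_N$ is bounded.

If $\lambda_N\to\infty$, fix $x>0$. The terms of (1) tend to zero uniformly, so there is $N'\le N$ with $\lambda_{N'}\to x$. Then $\alpha_N\ge\alpha_{N'}\to1-e^{-x}$. Since $x$ is arbitrary, $\alpha_N\to1$. ∎

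## Appendix C: Proof of Lemma 5

**(i)** We have $\|R_\tau\|_{\rm op}\le\|r\|_{\ell^1}$ and $F_\tau\ge\tau$, so $\|U_\tau\|_{\rm op}\le C\tau^{-1/2}$. Summability forces $|r_1|<1$. Thus $R_\tau$ has rank at least two for $\tau\ge2$, and $\|U_\tau\|_{\rm op}<1$. Compactness of $\Theta$ gives $\rho_0$.

Let $v_n(\theta)=((1-|k|/n)_+^{1/2}r_k(\theta))_{k\in\mathbb Z}$ and $u_n=v_n/|v_n|$, viewed in $\ell^2$. Then $\langle R_n(\theta),R_n(\theta')\rangle=n\langle v_n(\theta),v_n(\theta')\rangle$. Both $F_n/n$ and $F_{n+1}-F_n=\sum_{|k|\le n}r_k^2$ are at least $1$ and increase to $\|r\|_{\ell^2}^2$, uniformly in $\theta$. This gives the bound on $1-F_n/F_m$.

The ranges of $r$ and its derivatives are compact in $\ell^2$. Hence $v_n\to r$, and $u_n$ converges, in $C^1(\Theta;\ell^2)$. For $n\ge\tau_0$ and $k<\tau_0$,
$$r_k=(1-k/n)^{-1/2}u_{n,k}/u_{n,0},\qquad u_{n,0}\ge c.$$
So $R_{\tau_0}$ is a Lipschitz function of $u_n$, uniformly in $n$. By (A2) and compactness, $\theta\mapsto R_{\tau_0}(\theta)$ is bi-Lipschitz. Therefore
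$$|u_n(\theta)-u_n(\theta')|\asymp|\theta-\theta'|\quad\text{uniformly in }n\ge\tau_0.\tag{C.1}$$
Since $H(n,\theta)$ is the Gram matrix of the $\partial_iu_n$, the claims on $H$ follow. The finitely many $n<\tau_0$ are handled in the same way by (A3).

**(ii)** Let the windows have lengths $m,m'$ and share $n$ points. In the original parametrization,
$$\langle U,U'\rangle=\langle u_n(\theta),u_n(\theta')\rangle\left[\frac{F_n(\theta)}{F_m(\theta)}\,\frac{F_n(\theta')}{F_{m'}(\theta')}\right]^{1/2},\tag{C.2}$$
and the inner product is zero if $n=0$. It is at most $n/\sqrt{mm'}\le e^{-|s(t)-s(t')|/2}$, which proves the first bound.

Put $\iota=(m-n)/m+(m'-n)/m'$, so that $\iota\le|s(t)-s(t')|$. For $\theta=\theta'$, part (i) gives $1-\langle U,U'\rangle\le C\iota$. The two-sided estimate follows from these bounds, (C.1) and the triangle inequality.

**(iii)** Cut the index set into pieces of span $c\delta^2/b^2$ and width $c\delta/b$ in $\theta$, treating each length below $\tau_0$ separately. By (ii), each piece holds at most one point of the set. If $R\le cb$, the set meets at most $C(R/\delta)^{d+2}$ pieces. Otherwise, use the fact that there are at most $Cb^2(b/\delta)^{d+2}$ pieces in all.

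**(iv)** If $t=t'=t_0$, the claim follows from equicontinuity of the derivatives of $u_n$. Otherwise $\sigma_{t_0}=O(1)$, so $m,m',n\ge cb^2$. By the uniform limits in (i), the second factor in (C.2) is $1-(1+o(1))\iota/2$, and $b^2\iota=\sigma_{t_0}^2|t-t'|+o(1)$. The first factor is $1-\frac12(\theta-\theta')^\top H_0(\theta-\theta')+o(b^{-2})$. Multiplying them proves the claim. ∎

## Appendix D: Proof of Lemma 6

**(i)** Let $m_j\in[0,1]$ be the eigenvalues of $U\otimes K$, so that $\sum m_j^2=1$. Put $\tilde m_j=m_j/(1-\sqrt2\xi m_j)$. Then
$$\psi'(\xi)=\xi\sum m_j\tilde m_j=2^{-1/2}\sum(\tilde m_j-m_j),\qquad\psi''(\xi)=\sum\tilde m_j^2\ge1.$$
Thus $\psi'(\xi)\ge\xi$ and $\psi'(1/3)<1$, which gives the bounds on $\xi_0$ and $I$. The second expression for $\psi'$ gives $\psi''(\xi_0)^{1/2}\le1+\sqrt2b$.

We claim that $\mathbb P(0\le Q(B)\le h)\ge ch$ whenever $B\succeq0$, $\|B\|=1$ and $0<h\le1$. By (A.3), (A.4) and Fourier inversion, the density of $Q(B)$ converges uniformly to the standard normal density as $\|B\|_{\rm op}\to0$. This proves the claim when $\|B\|_{\rm op}\le c_1$, for a small absolute constant $c_1$.

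Otherwise write $Q(B)=\|B\|_{\rm op}Z^2/\sqrt2+Q'$, where $Z$ is standard normal and independent of $Q'$. The variable $Q'$ has mean in $[-1,0]$, variance at most $1$, and kurtosis at most $15$ unless it is constant. Hölder's inequality gives $\mathbb P(Q'\le\mathbb EQ')\ge1/60$, and Chebyshev's inequality then gives $\mathbb P(-11\le Q'\le0)\ge1/150$. The density of $\|B\|_{\rm op}Z^2/\sqrt2$ is bounded below on $(0,12]$. Conditioning on $Q'$ proves the claim.

Under $\mathbb P_{\xi_1U_1}$, the variable $W(1)-b$ is distributed as $\psi''(\xi_1)^{1/2}Q(B)$ for such a $B$. Hence
$$\lambda_1\ge e^{-I_1-1}\,\mathbb P_{\xi_1U_1}\big(0\le W(1)-b\le1/b\big)\ge cb^{-2}e^{-I_1}.$$

**(ii)** For $\tau\ge2$ we have $0\le\operatorname{tr}U^k\le\rho_0^{k-2}$, whereas $\operatorname{tr}U_1^k=1$. Let $u=(\rho_0^{-1/3}-1)/3$, so that $\xi_1+u\le\rho_0^{-1/3}\xi_1$. Termwise comparison in (A.1) gives $\Delta((\xi_1+u)U)\le\Delta(\xi_1U_1)$. Taking $\xi=\xi_1+u$ in the definition of $I(U)$ yields
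$$I(U)-I_1\ge u(b-\xi_1)-u^2/2.$$
This suffices if $b-\xi_1>\sqrt b$.

Otherwise $\xi_1\ge b/2$ and $b^3\operatorname{tr}K^3>\sqrt b$. Taking $\xi=\xi_1$ gives
$$I(U)-I_1\ge(1-\rho_0)\Delta(\xi_1U_1)\ge c\xi_1^3\operatorname{tr}K^3\ge c\sqrt b.\qquad∎$$

## Appendix E: Proof of Lemma 7

Throughout, $J$ is regular, $T=T(J)$ carries the metric $D$, and $b$ is large. Constants may depend on the margin in (2). Put
$$\varepsilon=b^2\rho\operatorname{tr}K^3\to0,\qquad w(U)=\frac{e^{\Psi(bU)-b^2}}{b\sqrt{2\pi}}.$$
By (A.2), for $U$ in the convex hull of $T\cup\{0\}$,
$$\|\nabla\Delta(bU)\|\le C\varepsilon,\qquad\|\nabla^2\Delta(bU)\|\le C\varepsilon/b.\tag{E.1}$$
We need three auxiliary lemmas.

**Lemma 8.** *Let $U,U'\in T$, $D=D(U,U')$ and $y\in\mathbb R$.*

*(a) $|\log w(U)-\log w(U')|\le C\varepsilon D$. Uniformly on $T$, $\xi_0\sim b$ and $g/\xi_0\sim w(U)$.*

*(b) $\mathbb P(Y(U)\ge y,\ Y(U')\ge y)\le Cw(U)e^{-y-D^2/9}$.*

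*(c) For some $c_0>0$, all $x\ge0$ and $D>0$,*
$$\mathbb P(Y(U)\ge y,\ Y(U)-Y(U')\ge x)\le Cw(U)e^{-y-c_0x/D+c_0D/2}.$$

*(d) There is $\delta_0\in(0,1]$ with the following property. Let $S\subset T$ be compact with diameter at most $R$, where $R\ge1$. Let $S_0$ be a maximal $\delta$-separated subset of $S$, with $\delta\le\delta_0$. Then for $\eta\ge\delta$,*
$$\mathbb P\big(\max_SY\ge y,\ \max_{S_0}Y<y-\eta\big)\le Ce^{-y}(R/\delta)^{d+4}e^{-c\eta/\delta}\max_Sw.$$

*Proof.* The first claim in (a) follows from (E.1). The same bounds give $\psi'(b)=b+O(\varepsilon)$ and $\psi''=1+O(\varepsilon/b)$ on $[0,b]$. Hence $b-\xi_0=O(\varepsilon)$ and $\psi(\xi_0)-\xi_0b=\psi(b)-b^2+O(\varepsilon^2)$, which proves the rest of (a).

Let $\bar U$ be the midpoint of two points of $T$, possibly equal. Both are positive semidefinite, so $\|\bar U\|^2\ge1/2$. Let $\|M\|\le c_0$, with $c_0$ small. By (2), the matrix $\Gamma$ for $\mathbb P_{b\bar U+M}$ has spectrum in $[1/2,C]$. Thus $\Gamma^{1/2}(\bar U\otimes K)\Gamma^{1/2}$ has Frobenius norm at least $c$ and operator norm at most $C/b$.

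By (A.3), the density of $Y(\bar U)$ under this measure is at most $C/b$. By (E.1) and the bound on $\nabla^2\Psi$, we have $\Psi(b\bar U+M)\le\Psi(b\bar U)+b\langle\bar U,M\rangle+C$. Therefore
$$\begin{aligned}\mathbb E[e^{X(M)};Y(\bar U)\ge y]&=e^{\Psi(b\bar U+M)-b^2}\,\mathbb E_{b\bar U+M}[e^{-Y(\bar U)};Y(\bar U)\ge y]\\&\le Cw(\bar U)e^{-y+b\langle\bar U,M\rangle}.\end{aligned}$$

For (b), take $M=0$ and $\bar U=(U+U')/2$. Since $b^2\|\bar U\|^2=b^2-D^2/4$, we have $w(\bar U)\le w(U)e^{-D^2/8+C\varepsilon D}$.

For (c), take $\bar U=U$ and $M=c_0(U-U')/\|U-U'\|$. Then $X(M)=c_0(Y(U)-Y(U'))/D$ and $b\langle U,M\rangle=c_0D/2$, and Markov's inequality applies.

For (d), let $S_j$ be a maximal $2^{-j}\delta$-separated subset of $S$, and put $y_j=y-\frac\eta2(1+(3/4)^j)$. On the event in question, continuity gives a first $j\ge1$ with $\max_{S_j}Y\ge y_j$. So some $U\in S_j$ and its nearest point $U'\in S_{j-1}$ satisfy
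$$Y(U)\ge y-\eta,\qquad Y(U)-Y(U')\ge\tfrac\eta8(3/4)^{j-1},\qquad D\le2^{1-j}\delta.$$
By (c) and Lemma 5(iii), the probability is at most
$$Ce^{\eta-y}\max_Sw\sum_{j\ge1}(2^jR/\delta)^{d+4}\exp\Big(-\frac{c_0\eta}{8\delta}(3/2)^{j-1}\Big).$$
This gives (d) with $\delta_0=c_0/16$. ∎

Let $\mathsf B$ be a standard Brownian motion, let $Z$ be an independent standard normal vector, and put
$$\zeta(u,x)=\mathsf B(u)-u/2+x^\top Z-|x|^2/2,$$
$$\mathcal H(\sigma,n)=\mathbb E\max_{0\le k<n}e^{\zeta(k\sigma^2,0)},\qquad\mathcal G(\Pi)=\mathbb E\max_{x\in\Pi}e^{\zeta(0,x)}.$$
From here on, $d$ means $d_\tau$ when a window has length $\tau<\tau_0$. In dimension zero, boxes are single points and $\mathcal G=1$.

**Lemma 9.** *Let $S=\{U(t,\theta):t_0\le t<t_0+n,\ \theta\in\Pi\}\subset T$, where $\Pi$ is a box containing $\theta_0$. Suppose that $(n-1)\sigma_{t_0}^2$ and $b\operatorname{diam}\Pi$ are bounded. Put $w_0=w(U(t_0,\theta_0))$ and $H_0=H(\tau(t_0),\theta_0)$. Then for $y\to0$,*
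$$w_0^{-1}\,\mathbb P(\max_SY\ge y)=\mathcal H(\sigma_{t_0},n)\,\mathcal G\big(bH_0^{1/2}(\Pi-\theta_0)\big)+o(1).$$

*Proof.* Give $U(t,\theta)$ the coordinates $(\sigma_{t_0}^2(t-t_0),\,bH_0^{1/2}(\theta-\theta_0))$, which stay bounded. Fix $\delta\le\delta_0$ and a maximal $\delta$-separated set $S_0=\{U^{(0)},\dots,U^{(k)}\}$ with $U^{(0)}=U(t_0,\theta_0)$. Along a subsequence, $k$ and the dimension are constant and the coordinates converge. Let $\zeta_j$ be the value of $\zeta$ at the $j$th limit point, so that $\zeta_0=0$, and let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$. Put
$$M_j=b(U^{(j)}-U^{(0)}),\qquad\Xi=(X(M_j))_{1\le j\le k},\qquad Y_0=Y(U^{(0)}).$$

Consider the measure $\mathbb P_{bU^{(0)}}$. By (E.1), $X(U^{(0)})-b$ has mean $o(1)$ and $\Xi_j$ has mean $-\|M_j\|^2/2+o(1)$. All covariances differ from their null values by $o(1)$, and $\langle U^{(0)},M_j\rangle=-\|M_j\|^2/(2b)\to0$. The relevant operator norms vanish, because
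$$\kappa\|U^{(0)}\|_{\rm op}\le1/b,\qquad(\kappa\|M_j\|_{\rm op})^3\le2b\rho\operatorname{tr}K^3\,\|M_j\|^2=O(\varepsilon/b).$$
By (A.4) and Lemma 5(iv), the characteristic function of $(X(U^{(0)})-b,\Xi)$ at $(v,\gamma)$ tends to $e^{-v^2/2}\mathbb Ee^{i\gamma^\top\boldsymbol\zeta}$. By (A.3), for fixed $\gamma$ it is eventually bounded by $C_\gamma/(1+v^2)$.

Fourier inversion in $v$ shows that the complex measure $\mathbb E_{bU^{(0)}}[e^{i\gamma^\top\Xi};X(U^{(0)})-b\in dx]$ has a density converging uniformly to $(2\pi)^{-1/2}e^{-x^2/2}\mathbb Ee^{i\gamma^\top\boldsymbol\zeta}$. Since $d\mathbb P/d\mathbb P_{bU^{(0)}}=b\sqrt{2\pi}\,w_0e^{-Y_0}$, for each fixed $A$ we obtain
$$w_0^{-1}\,\mathbb E[e^{ivY_0+i\gamma^\top\Xi};Y_0\ge-A]\to\mathbb Ee^{i\gamma^\top\boldsymbol\zeta}\int_{-A}^\infty e^{ivx-x}dx.$$
By Lévy's continuity theorem, the law of $(Y_0,\Xi)$ on $\{Y_0\ge-A\}$, divided by $w_0$, converges weakly to the product of $e^{-x}dx$ on $[-A,\infty)$ and the law of $\boldsymbol\zeta$.

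Fix $y'$. By Lemma 8(c), $\limsup_b w_0^{-1}\mathbb P(Y_0<-A,\ \max_{S_0}Y\ge y')$ tends to $0$ as $A\to\infty$. Hence
$$w_0^{-1}\,\mathbb P(\max_{S_0}Y\ge y')\to\int_{\mathbb R}e^{-x}\,\mathbb P(x+\max_j\zeta_j\ge y')\,dx=e^{-y'}\,\mathbb E\max_{0\le j\le k}e^{\zeta_j}.$$
By monotonicity this extends to convergent levels $y'$. Lemma 8(d) with $\eta=\sqrt\delta$ gives
$$\mathbb P(\max_{S_0}Y\ge y)\le\mathbb P(\max_SY\ge y)\le\mathbb P(\max_{S_0}Y\ge y-\sqrt\delta)+O\big(w_0\delta^{-C}e^{-c/\sqrt\delta}\big).$$
By Lemma 5(iv), the coordinate sets of $S_0$ and $S$ are within Hausdorff distance $2\delta+o(1)$. The field $e^\zeta$ is continuous and has an integrable maximum on compact sets. So its expected maxima over the two sets differ by an amount that vanishes as $b\to\infty$ and then $\delta\to0$. The expected maximum over the coordinates of $S$ is $\mathcal H\mathcal G$. ∎

**Lemma 10.** *If $n\sigma^2\to\infty$, then $\mathcal H(\sigma,n)\sim na(\sigma)$, uniformly in $\sigma>0$. Also*
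$$\mathcal G(\Pi)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,\Pi)^2/2}dx.$$

*Proof.* The second formula follows by completing the square.

For the first, let $S_k=\zeta(k\sigma^2,0)$ and $q_k=\mathbb P(S_1<0,\dots,S_k<0)$, with $q_0=1$. Split according to the location $k$ of the maximum, tilt by $e^{S_k}$, and reverse the first $k$ steps. This gives
$$\mathcal H(\sigma,n)=\sum_{k=0}^{n-1}q_kq_{n-1-k}.$$
The Sparre Andersen–Spitzer formula (Feller, 1971, XII.7) states that $q_\infty=\exp(-\sum_kk^{-1}\mathbb P(S_k>0))$. Thus $q_\infty^2=a(\sigma)$ and $\mathcal H\ge na(\sigma)$.

Decreasing events of independent variables are positively correlated (Harris's inequality), so $q_\infty\ge q_k\,\mathbb P(S_j<0\text{ for all }j>k)$. The maximal inequality for the martingale $e^{S_j}$ gives
$$\mathbb P(S_j\ge0\text{ for some }j>k)\le\mathbb E\min(1,e^{S_{k+1}})=2\Phi(-\sigma\sqrt{k+1}/2).$$
Hence $q_k\le q_\infty f((k+1)\sigma^2)$, where $f(x)=1/(2\Phi(\sqrt x/2)-1)$. The function $f$ is integrable at $0$ and decreases to $1$. With $x=n\sigma^2$,
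$$\frac{\mathcal H(\sigma,n)}{na(\sigma)}\le\frac1x\int_0^xf(u)f(x-u)\,du\le f(x/2)\,\frac2x\int_0^{x/2}f(u)\,du\to1.\qquad∎$$

*Proof of Lemma 7.* Fix a large $L$. Write $o_L(1)$ for quantities that vanish as $b\to\infty$ and then $L\to\infty$. Constants below do not depend on $L$.

**Step 1: Cells.** Partition $J$ from the left, giving the piece that starts at $t$ exactly $\lceil L^2/\sigma_t^2\rceil$ points. The hypothesis on $J$ ensures that the first piece is complete. Merge an incomplete last piece with its predecessor. A piece of $n$ points starting at $t$ then satisfies
$$n\sigma_t^2\ge L^2,\qquad(n-1)\sigma_t^2\le3L^2.$$
Windows shorter than $\tau_0$ form singleton pieces. Divide each parameter set into equal boxes with sides between $L/b$ and $2L/b$.

The products of pieces and boxes are cells $S_i$ of diameter at most $CL$. Let $w_i$ be the value of $w$ at a point of $S_i$, and let $\lambda(S_i)$ be the part of the sum and integral in $\lambda(J)$ that comes from $S_i$.

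**Step 2: Upper bound.** For a cell with $n$ times starting at $t$ and box $\Pi$, Lemmas 5(i) and 8(a) give
$$\lambda(S_i)\sim w_i\,na(\sigma_t)\,(2\pi)^{-d/2}b^d|H_0|^{1/2}\operatorname{vol}\Pi.$$
By Lemma 10, the factor multiplying $w_i$ is $(1+o_L(1))\mathcal H\mathcal G$. Since $\mathcal H\mathcal G\ge1$, Lemma 9 gives, uniformly in $i$,
$$\mathbb P(\max_{S_i}Y\ge y)=(1+o_L(1))\lambda(S_i),\qquad w_i\le2\lambda(S_i).\tag{E.2}$$
Summing over $i$ proves the upper bound.

**Step 3: Lower bound.** Remove the last $\lfloor L/\sigma_t^2\rfloor$ points from each piece, which is at most a fraction $1/L$ of it. Shrink each box about its center by the factor $1-L^{-1/2}$. For the trimmed cells $S_i'$, the argument of Step 2 still gives $\mathbb P(\max_{S_i'}Y\ge y)=(1+o_L(1))\lambda(S_i)$.

Two distinct trimmed cells are separated by at least $L/(2b^2)$ in $s$ or by $c\sqrt L/b$ in $\theta$. By Lemma 5(ii), their distance is at least $c\sqrt L$.

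Let $\mathcal N_i$ be a maximal $\delta_0$-separated subset of $S_i'$, and put
$$E_i=\big\{\max_{S_i'}Y\ge y,\ \max_{\mathcal N_i}Y\ge y-\sqrt L\big\}.$$
Lemma 8(d) and (E.2) give $\mathbb P(E_i)=(1+o_L(1))\lambda(S_i)$. The union of the $\mathcal N_j$ is $\delta_0$-separated, so Lemmas 5(iii) and 8(b) give
$$\sum_{j\ne i}\mathbb P(E_i\cap E_j)\le Cw_iL^Ce^{\sqrt L}\sum_{k\ge\lfloor c\sqrt L\rfloor}(k+1)^Ce^{-k^2/9}=o_L(1)\,\lambda(S_i).$$
Bonferroni's inequality yields $\mathbb P(\max_TY\ge y)\ge(1-o_L(1))\lambda(J)$. Letting $L\to\infty$ completes the proof. ∎
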